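\documentclass[12pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}

\title{\Large A short proof of design-consistency for unbiased statistical learning in survey sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\vspace{-12mm}
\emph{Abstract:} The delete-one Rao-Blackwell estimator of Sanguiao Sande and Zhang is design-unbiased under simple random sampling, whichever learner assists it. Their main theorem states that it is also consistent if the learner is stable and its errors are bounded. We give a short elementary proof. The variance of the estimator is its covariance with the estimator from a single training-test split, and the latter is uncorrelated with every function of the training set. Hence one only has to count the terms that change when a unit leaves the sample. The proof gives an explicit variance bound at every sampling fraction, uses half of the original stability condition, and extends to conditional Poisson sampling.

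\bigskip \noindent
\emph{Keywords:} Rao-Blackwellisation, leave-one-out, design-consistency, algorithmic stability

\section{Introduction}

An unbiased estimator need not be consistent. Sanguiao Sande and Zhang (2020), henceforth SZ, showed how to remove the design bias of model-assisted estimation (S\"{a}rndal et al., 1992) for an arbitrary machine-learning (ML) predictor. One trains on part of the sample, estimates the total prediction error from the rest, and averages over the splits by the Rao-Blackwell (RB) method. Their Theorem 1 establishes consistency of the delete-one version under simple random sampling (SRS), given bounded errors and a condition called twice $q$-stability.

Their proof, the only one known to us, expresses the variance as the difference of two expected conditional variances, neither of which is small in general. Each is approximated using predictors trained with two units deleted, the first through an auxiliary sample from the complement of the training set and the second through a Sen-Yates-Grundy representation. The leading terms are then found to cancel.

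We give a proof in which neither conditional variance appears. It has two steps. First, conditional unbiasedness allows one to subtract any function of the training set from the RB estimator when computing its variance as a covariance. Next, the error of the RB estimator is a sum over pairs of one sampled and one unsampled unit, so we subtract the same sum formed for the training set. The pairs common to both sums are controlled by stability, and there are fewer other pairs than population units. Only conditional expectation and the triangle inequality are needed.

Section \ref{unbiased} defines the estimator and takes the first step. Section \ref{consistency} reviews earlier work, completes the proof, and then turns to unequal probability sampling. Section \ref{summary} concludes.

\section{Unbiased learning} \label{unbiased}

In this section we recall the estimator of SZ and express its variance as a covariance.

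\subsection{Delete-one subsampling}

The population $U$ has $N$ units, with fixed values $y_k$ and known features $x_k$. Write $Y = \sum_{k\in U} y_k$ and $\bar{Y} = Y/N$. A design $p(s)$ selects a set $s$ of $n\geq 3$ units. Given $s$, draw an ordered pair $(i,j)$ of distinct units uniformly from $s$, and put
\[
s_i = s\setminus\{i\}, \qquad s_j = s\setminus\{j\}, \qquad s_{ij} = s\setminus\{i,j\} .
\]
Expectations refer to $(s,i,j)$, and complements are taken in $U$. Denote by $\mu(x,t)$ the predictor trained on a set $t$, and by $z_k(t) = y_k - \mu(x_k,t)$ its error at unit $k$.

For $k\notin s_j$, let $\pi_{2k} = \Pr(j = k \mid s_j)$. Assume in this section that these probabilities are positive. Under SRS they all equal $1/(N-n+1)$. With training set $s_j$ and test unit $j$, the single-split estimator is
\[
\widehat{Y}_1 = \sum_{k\in s_j} y_k + \sum_{k\notin s_j} \mu(x_k,s_j) + \frac{z_j(s_j)}{\pi_{2j}} ,
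\]
and its error is
\begin{equation} \label{D}
D = \widehat{Y}_1 - Y = \frac{z_j(s_j)}{\pi_{2j}} - \sum_{k\notin s_j} z_k(s_j) .
\end{equation}

\subsection{Rao-Blackwellisation}

The \emph{delete-one RB estimator} of $Y$ is $\widehat{Y}^* = E(\widehat{Y}_1 \mid s)$, the average of $\widehat{Y}_1$ over the $n$ choices of $j$. The corresponding estimator of $\bar{Y}$ is $\widehat{Y}^*/N$.

\paragraph{\em Proposition} We have $E(\widehat{Y}^*) = Y$ and, for every function $G$ of the training set,
\begin{equation} \label{cov}
V(\widehat{Y}^*) = E\big[ D\, \{ \widehat{Y}^* - Y - G(s_j) \} \big] .
\end{equation}

\noindent
\emph{Proof:} By \eqref{D} and the definition of $\pi_{2k}$, we have $E(D\mid s_j) = 0$. Hence $E(D) = 0$ and $E\{D\, G(s_j)\} = 0$. Since $E(D\mid s) = \widehat{Y}^* - Y$, it follows that $\widehat{Y}^*$ is unbiased and that $E\{D (\widehat{Y}^* - Y)\} = V(\widehat{Y}^*)$. $\square$

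\section{Design consistency} \label{consistency}

For independent and identically distributed data, the mean squared error of leave-one-out estimation has long been bounded by a multiple of $1/n$ plus a stability coefficient. See Rogers and Wagner (1978), Devroye and Wagner (1979), Bousquet and Elisseeff (2002) and, for a recent account, Feldman et al.\ (2026). The usual argument expands the square and uses independence to compare the cross terms after a second deletion. The use of a second deletion, and the form of our bound, come from that literature. Identity \eqref{cov} is a one-sided relative of the variance identity in Stein's method of exchangeable pairs (Chatterjee, 2007). Our contribution is to combine it with the pair sum \eqref{G} below, so that sampling without replacement needs no further treatment.

In the design-based setting, Song (2025) and Park and Wager (2026) bound variances by the sensitivity of an estimator, through Poincar\'{e} inequalities. A direct use of such bounds would require stability at a rate, which SZ do not assume. An et al.\ (2026) prove consistency of cross-fitted survey estimators, for a fixed number of folds and predictors that converge to a non-random target. No such target is assumed here.

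\subsection{Stability condition: SRS}

SZ call the predictor \emph{twice $q$-stable} if, for any $k\in U$, as $n,N\to\infty$,
\begin{equation} \label{stable}
\mu(x_k,s_j) - \mu(x_k,s) \stackrel{P}{\rightarrow} 0
\quad\text{and}\quad
\mu(x_k,s_{ij}) - \mu(x_k,s_j) \stackrel{P}{\rightarrow} 0 .
\end{equation}
As $U$ varies with $N$, `any $k$' means any non-random choice of one unit from each population. We do not need \eqref{stable} for units that depend on the sample. Their other assumption is that the errors are $O(1)$, that is, for some constant $C$,
\begin{equation} \label{bounded}
|z_k(t)| \leq C
\end{equation}
for all $k\in U$ and all the training sets $t$ occurring in \eqref{stable}. We measure stability by
\[
\beta = \frac{1}{N} \sum_{k\in U} E\big| \mu(x_k,s_{ij}) - \mu(x_k,s_j) \big| ,
\]
which by symmetry is unchanged if $i$ and $j$ are interchanged.

\paragraph{\emph{Theorem 1:}} Under SRS and \eqref{bounded},
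\begin{equation} \label{bound}
E\big\{ (\widehat{Y}^*/N - \bar{Y})^2 \big\} \leq 4C \Big(1 - \frac{n}{N}\Big) \Big( \frac{C}{n} + \beta \Big) .
\end{equation}
If the predictor is also twice $q$-stable, then $\widehat{Y}^*/N - \bar{Y} \to 0$ in mean square, and hence in probability, as $n,N\to\infty$.

\medskip \noindent
\emph{Proof:} Under SRS, \eqref{D} reads $D = \sum_{k\notin s} \{ z_j(s_j) - z_k(s_j) \}$, so $|D| \leq 2C(N-n)$. Averaging over $j$ gives $\widehat{Y}^* - Y = G(s)$, where
\begin{equation} \label{G}
G(t) = \frac{1}{n} \sum_{l\in t} \sum_{k\notin t} \big\{ z_l(t\setminus\{l\}) - z_k(t\setminus\{l\}) \big\} .
\end{equation}
With this $G$, identity \eqref{cov} yields
\begin{equation} \label{sens}
V(\widehat{Y}^*) \leq 2C(N-n)\, E|G(s) - G(s_j)| .
\end{equation}

The sums $G(s)$ and $G(s_j)$ share the pairs $(l,k)$ with $l\in s_j$ and $k\notin s$. The remaining $(N-n) + (n-1) < N$ pairs are those involving $j$, and each contributes at most $2C/n$ in absolute value. Put $\Delta_k = z_k(s_i) - z_k(s_{ij})$. Since $i$ is uniform on $s_j$ given $(s,j)$,
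\begin{equation} \label{count}
E|G(s) - G(s_j)| \leq \frac{2CN}{n} + E\big\{ (N-n) |\Delta_i| \big\} + E\sum_{k\notin s} |\Delta_k| .
\end{equation}
The last term is at most $E\sum_{k\in U} |\Delta_k| = N\beta$. So is the middle term, because given $(s_i,j)$ the vector $(\Delta_k)_{k\in U}$ is fixed and $i$ is uniform on the $N-n+1$ units outside $s_i$. Substituting in \eqref{sens} and dividing by $N^2$ gives \eqref{bound}.

Finally, take in each population a unit $k$ that maximises $E|\Delta_k|$. Then $\Delta_k \stackrel{P}{\rightarrow} 0$ by \eqref{stable} and $|\Delta_k| \leq 2C$, so that $\beta \leq E|\Delta_k| \to 0$. $\square$

\bigskip
This completes the proof of Theorem 1 of SZ, and nothing below is needed for it.

The proof uses only the second half of \eqref{stable}. The first half alone would also do. Indeed, $\widehat{Y}^*$ does not involve training sets $t$ of size $n-2$, so for these we may redefine $\mu(x,t)$ as the mean of $\mu(x,t\cup\{l\})$ over $l\notin t$, which preserves \eqref{bounded}. For $t = s_{ij}$, the term $l=i$ is $\mu(x,s_j)$ itself, and given $(s_j,i)$ the unit $j$ is uniform over the other values of $l$. Hence
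\[
\beta \leq \frac{1}{N} \sum_{k\in U} E|\mu(x_k,s_i) - \mu(x_k,s_j)|
\leq \frac{2}{N} \sum_{k\in U} E|\mu(x_k,s_j) - \mu(x_k,s)| .
\]

Learners with internal randomness independent of the sampling, such as random forests, are covered as well. Condition on that randomness and then average \eqref{bound}, whose right-hand side is affine in $\beta$. Averaging the estimator over it cannot increase the mean squared error.

\paragraph{Example: Majority and parity} We adapt two familiar test cases for cross-validation (cf.\ Kearns and Ron, 1999; Nachum et al., 2025). Take SRS with $n$ even and $U = \{1,\ldots,2n\}$. Let $y_k = 0$, $x_k = k$, $a_k = (-1)^k$ and $A(t) = \sum_{k\in t} a_k$. For $\mu(x_k,t) = a_k h(A(t))$, writing $A = A(s)$, we obtain from \eqref{G}
\[
\widehat{Y}^* = -\frac{1}{n} \sum_{l\in s} h(A - a_l)\, (n a_l + A) .
\]

First let $h$ be the sign function, with $h(0)=0$. Then $\widehat{Y}^*/N = 1/2$ when $A=0$, and $\beta = \Pr\{A(s_{ij}) = 0\}$. By Stirling's formula, both $\Pr(A=0)$ and $\beta$ are asymptotic to $2/\sqrt{\pi n}$. Thus \eqref{bound} is attained up to a constant factor, and a stable learner need not give a variance of order $1/n$.

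Next let $h(m) = \sin(\pi m/2)$. As $A$ is even, $h(A-a_l) = -a_l\cos(\pi A/2)$, so that $|\widehat{Y}^*| = n + A^2/n \geq N/2$ in every sample. Stability therefore cannot be dropped. Now set the predictions to zero for $k\leq\sqrt{N}$. By \eqref{D}, this changes $\widehat{Y}^*$ by at most $2\sqrt{N}$ in mean absolute value, so the estimator remains inconsistent, although \eqref{stable} holds for every fixed label $k$. This is why $k$ must be allowed to vary with the population in \eqref{stable}.

\subsection{Stability condition: Unequal probability sampling}

Consider first conditional Poisson sampling, where $p(s) \propto \prod_{k\in s} w_k$ for $|s| = n$, with positive weights $w_k$. Let $\rho = \max_{k,l} w_k/w_l$.

\paragraph{\em Proposition} Under conditional Poisson sampling and \eqref{bounded}, the bound \eqref{bound} holds with $C$ replaced by $(1+\rho)C/2$. If $\rho = O(1)$, twice $q$-stability therefore implies consistency.

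\medskip \noindent
\emph{Proof:} Here $\pi_{2j} = w_j/\sum_{k\notin s_j} w_k$, so that
\[
D = \sum_{k\notin s} \Big\{ \frac{w_k}{w_j} z_j(s_j) - z_k(s_j) \Big\} .
\]
Repeat the proof of Theorem 1, with $z_l$ in \eqref{G} multiplied by $w_k/w_l$. Each summand is now bounded by $(1+\rho)C$ instead of $2C$. The middle term of \eqref{count} becomes at most $E(W|\Delta_i|/w_i)$, where $W = \sum_{k\notin s_i} w_k$. Given $(s_i,j)$, the unit $i$ equals $k\notin s_i$ with probability $w_k/W$, so this term is again at most $N\beta$. $\square$

\bigskip
For an arbitrary design of size $n$, Theorem 2 of SZ assumes two laws of large numbers. With $\widehat{N}_j = \pi_{2j}^{-1} + n-1$, it requires
\begin{equation} \label{lln}
\frac{1}{n} \sum_{j\in s} \widehat{N}_j v_j - \sum_{k\in U} v_k = o_p(N)
\end{equation}
both for $v_k = y_k$ (\emph{LOO-consistency}) and for $v_k = \mu(x_k,s)$ (\emph{$p$-stability}). It also assumes \emph{$q$-stability}, the first half of \eqref{stable}. Their proof takes the resulting $o_p(1)$ terms outside sums over $j$ and $k$, so for this theorem we read the condition uniformly, as
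\[
\delta = \max_{j\in s,\, k\in U} |\mu(x_k,s_j) - \mu(x_k,s)| \stackrel{P}{\rightarrow} 0 .
\]
That proof is already short, and we claim no simplification of it. We give it for completeness, adding a bound for the remainder.

\paragraph{\emph{Theorem 2:}} LOO-consistency, $p$-stability and $q$-stability imply $\widehat{Y}^*/N - \bar{Y} \stackrel{P}{\rightarrow} 0$.

\medskip \noindent
\emph{Proof:} Replace each $z_k(s_j)$ in \eqref{D} by $z_k(s)$ and average over $j$, to obtain
\[
\widehat{Y}^* - Y = \Big\{ \frac{1}{n} \sum_{j\in s} \widehat{N}_j z_j(s) - \sum_{k\in U} z_k(s) \Big\} + R ,
\qquad |R| \leq \delta\, E(\pi_{2j}^{-1} + N \mid s) .
\]
The expression in braces is $o_p(N)$ by the two instances of \eqref{lln}. Under any design, $E(\pi_{2j}^{-1} \mid s_j)$ counts the units with $\pi_{2k} > 0$ and is at most $N$. By Markov's inequality, $|R| \leq \delta\, O_p(N) = o_p(N)$. $\square$

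\section{Summary remarks} \label{summary}

Consistency of the delete-one RB estimator under SRS follows from the covariance identity \eqref{cov} and the count \eqref{count}. No approximation to the variance is needed, and the only limit is taken after the finite-sample bound \eqref{bound} has been obtained.

Identity \eqref{cov} holds for any design and subsampling scheme under which the single-split estimator is conditionally unbiased. The count is more special, since it uses the fact that the ratios $\pi_{2k}/\pi_{2l}$ do not depend on the training set. It would be useful to know for which other designs these ratios vary slowly enough for the same proof to work.

\begin{thebibliography}{99}

\bibitem{an2026} An, Z., Dagdoug, M., Haziza, D. and Till\'{e}, Y. (2026). Agnostic model-assisted estimation with machine learning for survey data. arXiv:2609.10904.

\bibitem{bousquet2002} Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. \textit{J. Mach. Learn. Res.}, 2:499-526.

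\bibitem{chatterjee2007} Chatterjee, S. (2007). Stein's method for concentration inequalities. \textit{Probab. Theory Related Fields}, 138:305-321.

\bibitem{devroye1979} Devroye, L. and Wagner, T. J. (1979). Distribution-free inequalities for the deleted and holdout error estimates. \textit{IEEE Trans. Inform. Theory}, 25:202-207.

\bibitem{feldman2026} Feldman, V., Kale, S., Raman, V., Talwar, K. and Tewari, A. (2026). A unified framework for probability estimation of data-dependent events. arXiv:2610.41244.

\bibitem{kearns1999} Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. \textit{Neural Comput.}, 11:1427-1453.

\bibitem{nachum2025} Nachum, I., Urbanke, R. and Weinberger, T. (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

\bibitem{park2026} Park, B. and Wager, S. (2026). Neyman jackknife: design-based variance estimation for causal inference under interference. arXiv:2604.24017.

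\bibitem{rogers1978} Rogers, W. H. and Wagner, T. J. (1978). A finite sample distribution-free performance bound for local discrimination rules. \textit{Ann. Statist.}, 6:506-514.

\bibitem{sz2020} Sanguiao Sande, L. and Zhang, L.-C. (2020). Design-unbiased statistical learning in survey sampling. arXiv:2003.11423.

\bibitem{sarndal1992} S\"{a}rndal, C.-E., Swensson, B. and Wretman, J. (1992). \textit{Model Assisted Survey Sampling.} New York: Springer-Verlag.

\bibitem{song2025} Song, D. (2025). Neumann-series corrections for regression adjustment in randomized experiments. arXiv:2511.08539.

\end{thebibliography}

\end{document}
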